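# Exact Confidence Regions and Efficient Localization for Correlated MEG Sources in Temporally White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak of a magnetoencephalography (MEG) beamformer map is usually reported without a guaranteed error bound. We construct a confidence region for the locations of a specified number of sources when the noise is Gaussian and temporally white, with a completely unknown spatial covariance. Its coverage holds in finite samples whenever the number $J$ of time instants is at least the number $n$ of sensors. The time-courses are arbitrary, so the sources may be weak, nonstationary or perfectly correlated. We then let $n/J\to c\in(0,1)$, with a fixed number of non-white sources having a limiting spectrum, and a smooth, identifiable lead field. In this regime we determine the best attainable localization covariance through a matrix fixed-point equation. An explicit beamformer attains it without knowing the spectrum or the noise covariance, and the finite-sample region asymptotically fits inside the corresponding ellipsoid. A matching minimax bound, over nearby locations and sensor covariances within a bounded factor, shows that no estimator does better.

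**Some key words:** MEG neuroimaging; Beamforming; Correlated sources; Exact confidence regions; Minimax efficiency.

## 1 Introduction

MEG records the magnetic fields of neuronal currents at a few hundred sensors. A beamformer combines the sensors so as to pass the field of a candidate source and suppress everything else (Van Veen et al., 1997). An index of the output is mapped over the brain, and its peaks are taken as sources. The user then wants to know how far a source can be from its peak, and whether another method could have placed it more precisely. This paper answers both questions for temporally white Gaussian noise.

Indices based on power cannot distinguish a source from a noisy voxel. Zhang and Su (2015) therefore proposed the temporal autocorrelation-based beamformer (TAB), whose index is the Ljung and Box (1978) statistic of the output. They proved that the index is consistently estimated for uncorrelated sources when $n^2\sqrt{\log(n)/J}\to0$. They identified correlated sources and the calibration of tests as unresolved issues.

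Related work falls into two groups. In array processing, Viberg et al. (1995) used lagged data as instruments to remove an unknown noise covariance. Haddadi et al. (2009) improved that method and compared it with a Cramér–Rao bound that treats the covariance as known. Both keep $n$ fixed, as do Cheng et al. (2026) in their minimax theory of beamformer output quality. Hiltunen et al. (2015) let $n$ grow with $J$, but study the detection of a known waveform. In MEG and EEG, location uncertainty has been assessed by linearization or simulation (Braun et al., 1997), and by Cramér–Rao bounds for time-courses in a prescribed basis (Dogandžić and Nehorai, 2000).

Two gaps remain. Firstly, these methods give no finite-sample coverage for locations when both the noise covariance and the time-courses are unknown. Secondly, fixed-$n$ theory ignores the cost of learning the noise. The face-perception analysis of Zhang and Su has $n=102$ and $J=551$ per trial, whereas their theorem needs $J\gg n^4\log n$.

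We close the first gap with an exact invariance. At the true location, the gradient of any scale-free beamformer index with respect to the whitened lead field has a uniformly random direction. Extending this to several sources gives a confidence region that is valid for all $n\le J$ and all time-courses (Theorem 1).

For the second gap, let $X(\theta)$ be the lead field of the sources and $\Sigma$ the noise covariance. Consider the ideal beamformer built from the true $\theta$ and $\Sigma$. Let $\Gamma(0)$ be the covariance of its output and $f$ the density of the continuous part of its spectrum. Let $H$ be the positive definite solution of
$$
H^{-1}=\frac1{2\pi}\int_{-\pi}^{\pi}\{(1-c)f(\omega)+cH\}^{-1}d\omega ,\tag{1.1}
$$
and put
$$
\mathcal I_{ij}=\operatorname{tr}(\Lambda D_{ij}),\qquad \Lambda=\Gamma(0)-H,\qquad D_{ij}=\lim\,(\partial_iX)^T\Pi\,\partial_jX ,\tag{1.2}
$$
where $\Pi=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}$.

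Under conditions (A1)–(A4) below, which include $n/J\to c\in(0,1)$, the minimax localization covariance is $\{(J-n)\mathcal I\}^{-1}$. Our estimator attains it, and our finite-sample region is asymptotically no larger than the efficient ellipsoid (Theorems 2 and 3). Perfectly correlated sources are allowed. To our knowledge, neither the region nor this bound has appeared before.

Several ingredients have precedents.

- Exact tests by projection go back to Hartley (1964) and Milliken and Graybill (1970). Rotation tests are described by Langsrud (2005).
- Our two statistics play the roles that those of Anderson and Rubin (1949) and Kleibergen (2002) play in instrumental variable regression.
- Reference channels come from Griffiths and Jim (1982), and spectral weighting of separated sources from Pham and Garat (1997).
- Moreira (2009) used invariance to obtain efficiency with many nuisance parameters.
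- Equation (1.1) is of a type familiar in operator-valued free probability (Helton et al., 2007).

Section 2 defines the procedure, Section 3 evaluates the bound in examples, and Section 4 concludes. The theorems are stated in the Appendix and proved in the supplementary materials that follow it.

## 2 Methodology

Let $Y$ be the $n\times J$ matrix of measurements. We assume that
$$
Y=X(\theta_0)A+\mathcal E .\tag{2.1}
$$
Here $\theta\in\Theta\subset\mathbb R^d$ lists the locations and orientations of $q$ sources, with $q<n\le J$. The known $n\times q$ lead field $X(\theta)$ is differentiable and has rank $q$. The $q\times J$ matrix $A$ of time-courses is deterministic, or random and independent of $\mathcal E$. The columns of $\mathcal E$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and otherwise unknown. Thus $\mathcal E$ can include white Gaussian voxel-specific noise at any number of voxels.

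Put $k=n-q$, $m=J-k$ and $S=YY^T$. Let $L$ be the cyclic shift, so that $uL^lv^T=\sum_tu_{t+l}v_t^T$ for matrices with columns $u_t,v_t$, with time taken modulo $J$. Write $\langle u,v\rangle=\operatorname{tr}(uv^T)$.

### 2.1 Estimation of source autocovariances

For a candidate $\theta$, write $X=X(\theta)$ and define
$$
z=(X^TS^{-1}X)^{-1}X^TS^{-1}Y,\qquad
\hat\Pi=S^{-1}-S^{-1}X(X^TS^{-1}X)^{-1}X^TS^{-1}.
$$
Then $z$ is the minimum variance beamformer output. The *reference space* $\mathcal V=\{w^TY:w\in\mathbb R^n,\ w^TX=0\}$ consists of the channels that are blind to the candidate sources. It has dimension $k$, and $P=I_J-Y^T\hat\Pi Y$ projects onto its orthogonal complement.

With $K=\lceil\log J\rceil$, set
$$
\hat\Gamma(0)=\frac{zz^T}{m},\qquad
\hat\Gamma(l)=\frac{J\,zL^lz^T}{m^2}\ \ (l\ne0),\qquad
\hat f(\omega)=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)\hat\Gamma(l)e^{-il\omega}.\tag{2.2}
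$$

For a Hermitian matrix function $g$ with $g(-\omega)=\overline{g(\omega)}$, let $T[g]$ be the operator on $q\times J$ matrices that multiplies $\hat u(\omega)=\sum_tu_te^{-it\omega}$ by $g(\omega)$ at each Fourier frequency $\omega_j=2\pi j/J$. Put $\hat T=T[\hat f]$. If this is not positive definite, replace it by any positive definite operator computed from $z$.

### 2.2 Localization indices

**Screening step.** Fix a number of lags $J_0<J$. For a row vector $u$, let
$$
\mathrm{LB}(u)=J(J+2)\sum_{l=1}^{J_0}\frac1{J-l}\Big(\frac{uL^lu^T}{uu^T}\Big)^2,\qquad \mathrm{LB}(0)=0 .
$$
Given a finite grid $\mathcal G$ of single-dipole lead field vectors, define
$$
\mathrm{RTAB}(\theta)=\max_{x\in\mathcal G}\mathrm{LB}(x^T\hat\Pi Y).
$$
This is the peak of the TAB map after the candidate sources have been nulled. Unlike Zhang and Su, we use cyclic lags and do not center or threshold.

**Scoring step.** Let $\eta=W^TY$, where $W$ minimizes $\langle W^TY,\hat T^{-1}(W^TY)\rangle$ subject to $W^TX=I_q$. This second beamformer minimizes the power left after temporal whitening. Define
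$$
\phi_i=(\partial_iX)^T\hat\Pi Y,\qquad
\psi_i=\langle\eta,\phi_i\rangle,\qquad
V_{ij}=k^{-1}\operatorname{tr}\{\eta(I-P)\eta^T\phi_i\phi_j^T\}.\tag{2.3}
$$
The score index is $\mathrm{SC}(\theta)=\psi^TV^+\psi$, where $V^+$ is the Moore–Penrose inverse.

### 2.3 Choosing critical values

Both critical values are computed with the data held fixed.

- $t_\alpha(\theta)$ is the upper $\alpha$ quantile of $\max_x\mathrm{LB}(x^T\hat\Pi YO)$, where $O$ is a uniform $J\times J$ orthogonal matrix.
- $s_\alpha(\theta)$ is the upper $\alpha$ quantile of SC when every $\phi_i$ is replaced by $\phi_iO$, where $O$ is a uniform orthogonal transformation of $\mathcal V$. This replacement leaves $V$ unchanged.

For $0<\alpha<1$, the screened set and the confidence region are
$$
\mathcal S=\{\theta\in\Theta:\mathrm{RTAB}(\theta)\le t_{\alpha/J}(\theta)\},\qquad
\mathcal C=\{\theta\in\mathcal S:\mathrm{SC}(\theta)\le s_{\alpha-\alpha/J}(\theta)\}.
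$$
The estimator $\hat\theta$ is the limit of Newton's iteration for $\psi(\theta)=0$, started at any point of $\mathcal S$. It is set arbitrarily if $\mathcal S$ is empty or the iteration fails.

## 3 Numerical results

The following values are computed from (1.1) and (1.2). We report no simulations.

**Setting 1 (Oscillatory sources).** Suppose that the time-courses are sums of sinusoids, possibly phase-locked. Then $f$ is constant, $H=f$, and $\Lambda$ is the covariance of the time-courses. The bound has the form of the deterministic-signal Cramér–Rao bound for known $\Sigma$, with $J$ replaced by $J-n$.

**Setting 2 (An autoregressive output).** Let $q=1$, and let the ideal output be AR(1) with variance $\gamma$ and coefficient $\rho\ne0$. Equation (1.1) for $h=H/\gamma$ becomes
$$
ch^2+2(1-c)\frac{1+\rho^2}{1-\rho^2}\,h=2-c .
$$
The table gives the information per time instant as a fraction of its value at $c=0$.

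| | $c=0.2$ | $c=0.5$ | $c=0.8$ |
|---|---|---|---|
| $\rho=0.2$ | 0.654 | 0.263 | 0.043 |
| $\rho=0.9$ | 0.788 | 0.471 | 0.157 |

The loss depends on the spectrum. Hence no correction involving only $n$ and $J$ converts the fixed-$n$ formula into the right one.

## 4 Discussion and conclusion

Temporal structure is enough to certify source locations when the spatial noise covariance is unknown. Under (A1)–(A4), the finite-sample guarantee costs nothing to first order.

Because Theorem 1 places no condition on $A$, trials with independent noise and a common $\Sigma$ can be concatenated, whether their responses are evoked or induced. Two stimuli can be compared by computing a region at level $1-\alpha/2$ for each. Rejecting when the regions are disjoint is a level-$\alpha$ test of a common source configuration, even if the stimuli have different noise covariances. This hypothesis differs from the voxelwise contrast tested by Zhang and Su.

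There are limitations. We require Gaussian, temporally white noise, whereas Zhang and Su allow non-Gaussian noise. The model must include every non-white source, and computing $\mathcal S$ requires a search over $\Theta$. The lower bound is a worst case over noise covariances, so baseline recordings or structural knowledge of $\Sigma$ may permit greater accuracy.

## Appendix: Theoretical analysis

### Inference with finitely many time instants

**Theorem 1.** *Assume model (2.1), with any $\Sigma$ and any $A$. At $\theta_0$, let $\eta$ in (2.3) be any measurable function of $(z,P)$, such as that of Section 2.2.*

*(a) For every $\alpha\in(0,1)$,*
$$
\Pr\{\mathrm{RTAB}(\theta_0)>t_\alpha(\theta_0)\}\le\alpha,\qquad
\Pr\{\mathrm{SC}(\theta_0)>s_\alpha(\theta_0)\}\le\alpha .
$$
*Hence $\Pr(\theta_0\in\mathcal C)\ge1-\alpha$.*

*(b) If $k\ge q(d+1)$ and $V(\theta_0)\neq0$ almost surely, the second inequality is an equality, and $\Pr(\theta_0\in\mathcal C)\le1-\alpha+\alpha/J$.*

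*(c) Let $q=1$ and $d<k$. Suppose that, at $\theta_0$, the vectors $X,\partial_1X,\dots,\partial_dX$ are linearly independent and $\eta(I-P)\ne0$ almost surely. Then $\mathrm{SC}(\theta_0)/k\sim\mathrm{Beta}\{d/2,(k-d)/2\}$.*

**Remark 1.** Let $q=1$, and let $\varphi(z)$ be a differentiable scale-free index, such as LB or kurtosis. The derivative $\partial_iz$ equals $|z|^2\phi_i$ plus a multiple of $z$, and $\nabla\varphi(z)$ is orthogonal to $z$. Taking $\eta=|z|^2\nabla\varphi(z)$ therefore gives $\psi_i=\partial_i\varphi(z(\theta))$. So part (c) gives the exact law of the studentized slope of the map at the true source.

### Localization with proportionally many sensors

We now let $J\to\infty$. The quantities $n,\Theta,\theta_0,X,\Sigma,A$ and $\mathcal G$ may depend on $J$. Write $X_0=X(\theta_0)$, and let $\kappa$ be a constant.

**(A1)** The numbers $q,d,J_0$ are fixed, and $n/J\to c\in(0,1)$.

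**(A2)** There is a spectral measure $F(\omega)d\omega/2\pi+\mu_s$, with $F$ continuous and $\mu_s$ finitely supported, whose real $q\times q$ autocovariances $\Gamma_A(l)$ satisfy
$$
\sum_{l=0}^K\|J^{-1}AL^lA^T-\Gamma_A(l)\|\to0\quad\text{in probability}.
$$
If $v^T\Gamma_A(l)v=0$ for $1\le l\le J_0$, then $\Gamma_A(0)v=0$. Moreover $N_J=(X_0^T\Sigma^{-1}X_0)^{-1}\to N$, and $f=F+N$ is everywhere positive definite.

Set $\Gamma(l)=\Gamma_A(l)+N1\{l=0\}$, $C=\Sigma+X_0\Gamma_A(0)X_0^T$ and $\tilde X=C^{-1/2}X$.

**(A3)** The set $\Theta$ has diameter at most $J^\kappa$ and contains the ball $\mathbb B$ of radius $1/\kappa$ about $\theta_0$. On $\Theta$, $\tilde X$ is $\kappa$-Lipschitz and has singular values at least $J^{-\kappa}$. On $\mathbb B$, its first three derivatives are continuous and bounded by $\kappa$. The grid has at most $J^\kappa$ points. For $\theta\in\mathbb B$, each column of $\tilde X(\theta)$ is within $\kappa J^{-1/2}$ of $C^{-1/2}\mathcal G$.

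**(A4)** The limits $D_{ij}$ in (1.2) exist at $\theta_0$. For $\theta'\in\mathbb B$ and $\theta\in\Theta$,
$$
\min_{M\in\mathbb R^{q\times q}}\|\tilde X(\theta')\Gamma_A(0)^{1/2}-\tilde X(\theta)M\|\ge\kappa^{-1}\min(1,|\theta-\theta'|).
$$

Condition (A2) requires each combination of the sources to be either null or autocorrelated. It allows $\Gamma_A(0)$ to have rank one. Condition (A4) says that a wrong configuration cannot reproduce the signal, so $\Theta$ must fix the labeling of the sources. If $\Theta$ is fixed and the eigenvalues of $C/n$ stay in a compact subset of $(0,\infty)$, the bounds in (A3) and (A4) concern only $n^{-1/2}X$ and the grid. Allowing $\Theta$ to grow permits rescaling $\theta$ when resolution improves with $n$.

**Theorem 2.** *Under (2.1) and (A1)–(A4), equation (1.1) has a unique real positive definite solution, and $\mathcal I$ is positive definite. The procedure of Section 2 satisfies*
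$$
\sqrt{J-n}\,(\hat\theta-\theta_0)\to N(0,\mathcal I^{-1})\quad\text{in distribution}.
$$
*For every $\epsilon>0$, with probability tending to one,*
$$
\mathcal C\subset\{\theta:(J-n)(\theta-\hat\theta)^T\mathcal I(\theta-\hat\theta)\le\chi^2_{d,1-\alpha}+\epsilon\}.
$$

### A matching lower bound

Call a triple $(\theta,\Sigma,\text{law of }A)$ a *model*. Call a bounded function $\ell\ge0$ on $\mathbb R^d$ a *loss* if its sublevel sets are closed, convex and symmetric.

**Theorem 3.** *Take a sequence of models satisfying (A1)–(A4), a loss $\ell$ and $\epsilon>0$. There are sets $\mathcal N_J$ of models with the same lead field such that the following hold.*

*(a) Every sequence of models from $\mathcal N_J$ satisfies (A1)–(A4), possibly with a larger $\kappa$, and has the same $F,\mu_s,N,D_{ij}$ and $\mathcal I$. Its $\theta$ is within $O(J^{-1/2})$ of $\theta_0$. Its matrix $C$ lies between two fixed positive multiples of the given one.*

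*(b) With $\xi\sim N(0,\mathcal I^{-1})$ and the infimum over all estimators,*
$$
\liminf_{J\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal N_J}\ E\,\ell\{\sqrt{J-n}\,(\tilde\theta-\theta)\}\ \ge\ E\,\ell(\xi)-\epsilon .
$$

**Remark 2.** By (a), Theorem 2 holds along every sequence from $\mathcal N_J$. So $\hat\theta$ has limiting maximal risk $E\ell(\xi)$ and is asymptotically minimax.

For regions, let $\mathcal B$ be a closed symmetric convex set with smaller volume than $\{h:h^T\mathcal Ih\le\chi^2_{d,1-\alpha}\}$. Then $\Pr(\xi\in\mathcal B)<1-\alpha$. Apply (b) with $\ell=1_{\mathcal B^c}$ and a small $\epsilon$. It follows that no region with coverage $1-\alpha$ on $\mathcal N_J$ can fit inside a data-dependent translate of $\mathcal B/\sqrt{J-n}$ with probability tending uniformly to one.

## Supplementary materials: Proofs

### S.1 Canonical coordinates and proof of Theorem 1

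Choose an $n\times k$ matrix $X_\perp$ with $X_\perp^TX_0=0$ and $X_\perp^T\Sigma X_\perp=I_k$. Multiply the data and all lead fields by the invertible matrix with row blocks $N_JX_0^T\Sigma^{-1}$ and $X_\perp^T$. The procedure is unchanged, and now
$$
X_0=\begin{pmatrix}I_q\\0\end{pmatrix},\qquad
X(\theta)=\begin{pmatrix}X_1(\theta)\\X_2(\theta)\end{pmatrix},\qquad
Y=\begin{pmatrix}Z\\ \Xi\end{pmatrix},\qquad Z=A+\mathcal E_1 .
$$
The columns of $\mathcal E_1$ are independent $N(0,N_J)$. The entries of $\Xi$ are independent standard normal, and $A,\mathcal E_1,\Xi$ are independent.

Write $\Omega=\Xi\Xi^T$ and $\Xi=\Omega^{1/2}Q$. Then $Q$ is uniform among $k\times J$ matrices with orthonormal rows, and is independent of $(Z,\Omega)$.

If the columns of $M$ form a basis of the null space of $X^T$, then $\hat\Pi=M(M^TSM)^{-1}M^T$. The same identity holds for $\Pi$ and $\Sigma$. With $\Delta_i=\partial_iX_2(\theta_0)$, we obtain at $\theta_0$
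$$
P=I-Q^TQ,\quad z=ZP,\quad \phi_i=\Delta_i^T\Omega^{-1/2}Q,\quad
(\partial_iX)^T\Pi\,\partial_jX=\Delta_i^T\Delta_j .\tag{S.1}
$$

*Proof of Theorem 1.* If $x_2$ is the lower block of $x$, then $x^T\hat\Pi Y=x_2^T\Omega^{-1/2}Q$. Given $\Omega$, the matrix $Q$ is uniform, and so is $QO$ for any fixed $Q$. Hence $t_\alpha(\theta_0)$ is the conditional upper quantile of $\mathrm{RTAB}(\theta_0)$ given $\Omega$.

Next condition on $(Z,\Omega,P)$. This fixes $\eta$ and $V$, while the rows of $Q$ form a uniform orthonormal basis of $\mathcal V$. By (S.1), the rotation distribution of $\psi$ is its conditional distribution. This proves (a).

For (b), the rotated SC is a polynomial in a uniform orthonormal $r$-frame of $\mathcal V$, where $r=\operatorname{rank}\{\eta(I-P)\}\le q<k$. Such frames form a connected analytic manifold. The polynomial vanishes when the frame is orthogonal to all rows of the $\phi_i$, which is possible because $k\ge q+qd$. The rotated $\psi$ has second moment matrix $V$, so the polynomial has mean $\operatorname{rank}V>0$. It is thus nonconstant, and its law has no atoms.

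In (c), $\mathrm{SC}/k$ is conditionally the squared length of the projection of a uniform unit vector in $\mathbb R^k$ onto a $d$-dimensional subspace. ∎

### S.2 Preliminaries

Assume (A1)–(A4) from now on. In canonical coordinates $C=\operatorname{diag}(\Gamma_A(0)+N_J,I_k)$, which is bounded and has bounded inverse. Thus (A3) and (A4) hold for $X$ itself, up to constants.

Put $s=qd$. By polar decomposition, we can choose $X_\perp$ so that $(\Delta_1,\dots,\Delta_d)$ vanishes below row $s$ and its top block $(\Delta_1',\dots,\Delta_d')$ is the square root of its Gram matrix. Each $\Delta_i'$ then converges. Let $\Xi'$ be the first $s$ rows of $\Xi$ and $\Xi''$ the others. Let $\mathcal V''$ be the row space of $\Xi''$, and let $P''$ project onto its orthogonal complement.

We write $\tilde O(a_J)$ for a quantity bounded by $a_J$ times a fixed power of $\log J$, outside an event of probability $O(J^{-p})$ for every $p$. Bounds on random quantities written with $\lesssim$ or $O$ may also fail on such an event. We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^{\pi} g(\omega)d\omega$.

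We use three standard facts. The first is in Davidson and Szarek (2001), and the others are in Vershynin (2018, Chapters 5 and 6).

- The singular values of $\Xi$ are within $\sqrt k+t$ of $\sqrt J$, except with probability at most $2e^{-t^2/2}$.
- A 1-Lipschitz function of a uniform point of the unit sphere in $\mathbb R^p$, or of $SO(p)$ with the Frobenius metric, is within $t$ of its mean except with probability at most $2e^{-a_0pt^2}$. Here $a_0>0$ is absolute.
- (Hanson–Wright.) A quadratic form in $O(J)$ independent standard normal variables, with a matrix of bounded operator norm, equals its mean plus $\tilde O(\sqrt J)$.

Let $\Gamma_J(l)=ZL^lZ^T/J$. Condition (A2) and Gaussian tail bounds for the terms involving $\mathcal E_1$ give
$$
\sum_{l=0}^K\|\Gamma_J(l)-\Gamma(l)\|\to0\tag{S.2}
$$
in probability. Since $Z$ is independent of $\Xi$, it suffices to prove Theorem 2 for deterministic sequences $Z$ satisfying (S.2). We take $Z$ deterministic through Section S.4.

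Define $f_J$ as $\hat f$ in (2.2), with $\Gamma_J$ in place of $\hat\Gamma$, and put $T_J=T[f_J]$. Then $f_J$ is the Fejér mean of order $K$ of the periodogram measure
$$
\nu_J=J^{-2}\sum_j\hat Z(\omega_j)\hat Z(\omega_j)^*\delta_{\omega_j}.
$$
By (S.2), $\nu_J$ converges weakly to $\mu=f\,d\omega/2\pi+\mu_s$, and $f_J$ differs uniformly by $o(1)$ from the Fejér mean of $\mu$. Consequently, for some $a>0$ and large $J$:

**(F)** $aI\preceq f_J\preceq a^{-1}KI$; the average $\bar f_J=J^{-1}\sum_jf_J(\omega_j)$ is bounded; and $f_J\to f$ uniformly on closed sets that avoid the support of $\mu_s$.

**Lemma 1.** *At $\theta_0$, $\hat\Gamma(l)=\Gamma_J(l)+\tilde O(J^{-1/2})$ uniformly for $|l|\le K$. Also $ZP''Z^T/m\to\Gamma(0)$ in probability.*

*Proof.* Orthogonal invariance gives $EP=(m/J)I$ and
$$
E(P_{ab}P_{ij})=p_1\delta_{ab}\delta_{ij}+p_2(\delta_{ai}\delta_{bj}+\delta_{aj}\delta_{bi}).
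$$
Here $p_2=EP_{12}^2=O(1/J)$, and $m^2=p_1J^2+2p_2J$. Since $\operatorname{tr}L^l=0$ for $0<|l|<J$, it follows that $E(PL^lP)=(m/J)^2L^l+O(1/J)$. Each $\hat\Gamma(l)$ is an $O(1)$-Lipschitz function of a uniform rotation generating $P$, so concentration applies. The argument for $P''$ is the same. ∎

**Lemma 2.** *For any continuous positive definite $f$ with $f(-\omega)=\overline{f(\omega)}$, equation (1.1) has a unique real positive definite solution. Under (A1)–(A4), $\mathcal I$ is positive definite.*

*Proof.* Put $g=(1-c)f+cH$. If $aI\preceq f\preceq a^{-1}I$, the map $H\mapsto(\int g^{-1})^{-1}$ preserves the real symmetric matrices between the same bounds. Brouwer's theorem gives a solution.

Let $H,H'$ be solutions, and let $t$ be minimal with $H\preceq tH'$. If $t>1$, then $g\preceq tg'-(t-1)(1-c)f\preceq t'g'$ for some $t'<t$. This gives $H\preceq t'H'$, a contradiction. So $H\preceq H'$, and equality follows by symmetry.

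By (1.1), $\int(g-H)g^{-1}(g-H)=\int g-H$. Since $g-H=(1-c)(f-H)$,
$$
\Lambda=\mu_s((-\pi,\pi])+(1-c)\int(f-H)g^{-1}(f-H)\succeq0 .
$$
If $\Lambda v=0$, then $\mu_sv=0$ and $fv\equiv Hv$. Hence $\Gamma_A(l)v=0$ for $l\ne0$, and (A2) gives $\Gamma_A(0)v=0$. Thus $\Lambda$ dominates a positive multiple of $\Gamma_A(0)$.

In (A4) take $\theta'=\theta_0$, $\theta=\theta_0+th$ and $M=X_1(\theta)^{-1}\Gamma_A(0)^{1/2}$, and let $t\to0$. This gives $\|\sum_ih_i\Delta_i\Gamma_A(0)^{1/2}\|\gtrsim|h|$. Therefore $h^T\mathcal Ih\gtrsim|h|^2$. ∎

For a positive definite operator $T$ and a space $\mathcal W$ of row vectors, define the symmetric operator $R=R(T,\mathcal W)$ by
$$
\langle u,Ru\rangle=\min\{\langle u-w,T^{-1}(u-w)\rangle:\ \text{the rows of }w\text{ lie in }\mathcal W\}.
$$
By block inversion, $R$ is the inverse of the compression of $T$ to matrices with rows in $\mathcal W^\perp$, extended by zero. The minimizing residual $u-w$ is $TRu$. Let $\operatorname{Tr}R$ be the sum of the $J$ diagonal $q\times q$ blocks of $R$. A $q\times q$ matrix acts on $u$ by left multiplication.

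**Lemma 3.** *Let $R=R(T[f_J],\mathcal V'')$. The following limits hold in probability.*

*(a) For any deterministic $f_J$ satisfying (F), $\operatorname{Tr}R/m\to H^{-1}$.*

*(b) For the $f_J$ built from $Z$, the matrix $\zeta=RZ$ satisfies $\zeta Z^T/m\to I_q$ and $\zeta\zeta^T/m\to H^{-1}$.*

*Proof.* (a) Put $T=T[f_J]$, $k'=k-s$, $m'=J-k'$ and $G=E\operatorname{Tr}R/m'$. We have $\|R\|\le1/a$, so $G$ is bounded.

Let $e$ be a uniform unit row vector orthogonal to $\mathcal V''$. Unconditionally it is uniform on the sphere. For a unit $v\in\mathbb R^q$, Jensen's inequality gives
$$
v^TGv=E\langle ve,R(ve)\rangle\ge E\{\langle ve,T(ve)\rangle^{-1}\}\ge(v^T\bar f_Jv)^{-1}.
$$
So $G^{-1}$ is also bounded.

The compression formula shows that $R$ is, in operator norm, an $O(K)$-Lipschitz function of a uniform rotation generating $\mathcal V''$. Hence $\operatorname{Tr}R/m'=G+\tilde O(J^{-1/2})$. Likewise $\langle u,Ru'\rangle$ is within $\tilde O(J^{-1/2})$ of its mean for fixed unit $u,u'$.

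Let $\xi_1,\dots,\xi_{k'}$ be the rows of $\Xi''$. Define $\mathcal X_iv=v\xi_i$ for $v\in\mathbb R^q$. Let $R_i$ be $R$ with $\xi_i$ omitted, and put $M_i=\mathcal X_i^*R_i\mathcal X_i$. Minimizing over the other coefficients first shows that the coefficient of $\xi_i$ in the optimal $w$ is $M_i^{-1}\mathcal X_i^*R_iu$. Therefore
$$
I-TR=\sum_i\mathcal X_iM_i^{-1}\mathcal X_i^*R_i,\qquad
R_i-R=R_i\mathcal X_iM_i^{-1}\mathcal X_i^*R_i .\tag{S.3}
$$

The difference $R_1-R$ has bounded norm and rank at most $q$. Hanson–Wright thus gives $M_1/m'=G+\tilde O(J^{-1/2})$. Also $M_1$ dominates $\|T\|^{-1}I$ times a $\chi^2_{m'+1}$ variable, so $m'M_1^{-1}$ is $O(K)$ in $L^4$. Hence $m'M_1^{-1}-G^{-1}\to0$ in $L^2$.

For fixed unit $u$, the vectors $\mathcal X_1^*u$ and $\mathcal X_1^*R_1u$ are Gaussian given $R_1$, with bounded covariance. Moreover $E(\mathcal X_1G^{-1}\mathcal X_1^*)=G^{-1}$. Take expectations in (S.3), test against unit matrices and apply Hölder's inequality. In operator norm this gives
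$$
ER_1-ER=O(1/J),\qquad I-T\,ER=(k'/m')G^{-1}ER+o(1).
$$
Consequently
$$
ER=(m'/J)\,T[g_J^{-1}]+o(1),\qquad g_J=(m'/J)f_J+(k'/J)G^{-1}.\tag{S.4}
$$
Applying $\operatorname{Tr}$ yields $G=J^{-1}\sum_jg_J(\omega_j)^{-1}+o(1)$. The summands are bounded, so by (F) every limit point of $G^{-1}$ solves (1.1). Lemma 2 now proves (a).

(b) For a fixed small real symmetric $q\times q$ matrix $M$, replace $f_J$ by $f_J+M$ and $f$ by $f+M$. Write $R_M$ and $H_M$ for the resulting objects, and put $g=(1-c)(f+M)+cH_M$. By (S.4) and concentration,
$$
(R_MZ)Z^T/m=\int g_J^{-1}d\nu_J+o_p(1).
$$

We first show that neighborhoods of the spectral lines contribute little. The Fejér kernel is at least $K/2$ on $[-1/K,1/K]$. On any arc $\mathcal A$ of length at most $1/K$ we therefore have $2f_J\succeq aI+K\nu_J(\mathcal A)/2$. It follows that
$$
\int_{\mathcal A}\operatorname{tr}(f_J^{-1}d\nu_J)\le4q/K .
$$
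Let $\mathcal U$ be a finite union of open arcs covering the support of $\mu_s$, with total length $|\mathcal U|$. Since $g_J^{-2}$ is dominated by a constant multiple of $f_J^{-1}$, Cauchy–Schwarz gives
$$
\limsup_J\Big\|\int_{\mathcal U}g_J^{-1}d\nu_J\Big\|\lesssim|\mathcal U|^{1/2}.
$$

Outside $\mathcal U$, $g_J^{-1}\to g^{-1}$ uniformly. Use the weak convergence of $\nu_J$ and let $\mathcal U$ shrink, to obtain
$$
(R_MZ)Z^T/m\to\int g^{-1}f=I-H_M^{-1}M .\tag{S.5}
$$
The equality follows from $\int g^{-1}=H_M^{-1}$ and $(1-c)(f+M)=g-cH_M$. Taking $M=0$ gives the first limit in (b).

For the second, the resolvent expansion gives $R_M=R-RMR+O(\|M\|^2)$, uniformly in $J$. With (a), it also gives $H_M^{-1}=H^{-1}+O(\|M\|)$. Taking traces in (S.5),
$$
\operatorname{tr}(M\zeta\zeta^T)/m=\operatorname{tr}(MH^{-1})+O(\|M\|^2)+o_p(1).
$$
Divide by $\|M\|$, let $J\to\infty$, and then let $M\to0$ along each direction. ∎

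### S.3 The screening step

**Lemma 4.** *With probability tending to one, $\theta_0\in\mathcal S\subset\{\theta:|\theta-\theta_0|\le J^{-1/8}\}$.*

*Proof.* Theorem 1 gives $\Pr(\theta_0\notin\mathcal S)\le\alpha/J$. Under rotation, each autocorrelation is a mean-zero, 2-Lipschitz function of a uniform unit vector. A union bound over the grid gives $t_{\alpha/J}(\theta)\lesssim\log J$ for all $\theta$. It remains to bound RTAB from below away from $\theta_0$.

In this proof $z=z(\theta_0)$. We have $Z=z+Z\Xi^T\Omega^{-1}\Xi$, where $z\Xi^T=0$ and $Z\Xi^T\Omega^{-1}=O(1)$. Together with Lemma 1, this shows that $S/J$ and its inverse are bounded.

For $y\in\mathbb R^n$, define $u(y)=\sqrt J\,y^TS^{-1}Y$ and $v(y)=JX_0^TS^{-1}y$. The definition of $\hat\Pi(\theta_0)$ gives
$$
u(y)=J^{-1/2}v(y)^Tz+e(y),\qquad e(y)=\sqrt J\,y_2^T\Omega^{-1/2}Q,\qquad |e(y)|\lesssim|y| .
$$
For fixed $y$, the direction of $e(y)$ is uniform in $\mathbb R^J$. Given $(\Omega,P)$, it is uniform in $\mathcal V$, whose dimension is of order $J$. Concentration on these two spheres gives, for $1\le l\le J_0$,
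$$
u(y)L^lu(y)^T=v(y)^T(zL^lz^T/J)v(y)+\tilde O(J^{-1/2})|y|^2+O(J^{-1}).\tag{S.6}
$$

Consider the vectors $y$ of bounded norm that are the difference between a column of $X_0$ and some $X(\theta)\beta$. By (A3), $|\beta|\lesssim J^\kappa$, so these vectors have a $J^{-1}$-net of polynomial size. Both quadratic forms in (S.6) have bounded norm. Hence (S.6) holds simultaneously for all such $y$.

Now take any $\theta$ with $\delta=\min(1,|\theta-\theta_0|)\ge J^{-1/8}$, and put $\Psi=JX_0^T\hat\Pi(\theta)X_0$. This is the Gram matrix, in the inner product $JS^{-1}$, of the residuals $y^{(1)},\dots,y^{(q)}$ of the columns of $X_0$ after projection on $X(\theta)$. By (A3) and (A4),
$$
\|\Psi\|\lesssim\delta^2,\qquad \|\Gamma_A(0)^{1/2}\Psi\Gamma_A(0)^{1/2}\|\gtrsim\delta^2 .
$$

So some column $v$ of $\Psi$, say the $j$th, has $|v|\lesssim\delta^2$ and $v^T\Gamma_A(0)v\gtrsim\delta^4$. We have $v=v(y^{(j)})$ and $|u(y^{(j)})|^2=\Psi_{jj}$. The last quantity is of exact order $\delta^2$, because $|v|^2\le\|\Psi\|\Psi_{jj}$.

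Every $\Gamma_A(l)$ and its transpose vanish on the kernel of $\Gamma_A(0)$. By (A2) and compactness,
$$
\max_{1\le l\le J_0}|v^T\Gamma_A(l)v|\gtrsim v^T\Gamma_A(0)v .
$$
Lemma 1 gives $zL^lz^T/J\to(1-c)^2\Gamma_A(l)$. By (S.6), some autocorrelation of $u(y^{(j)})$ therefore has absolute value $\gtrsim\delta^2$.

Finally, $u(y^{(j)})=\sqrt J\,x^T\hat\Pi(\theta)Y$, where $x$ is the $j$th column of $X_0$. Replacing $x$ by a nearest grid vector changes the autocorrelation by $O(J^{-1/2}/\delta)=o(\delta^2)$. Thus $\mathrm{RTAB}(\theta)\gtrsim J\delta^4\ge J^{1/2}$, simultaneously for all such $\theta$. ∎

### S.4 The scoring step and proof of Theorem 2

Let $\mathbb B_J$ be the ball of radius $2J^{-1/8}$ about $\theta_0$.

**Lemma 5.** *Uniformly on $\mathbb B_J$, the second derivatives of $\psi$ are $\tilde O(1)$ and, in probability,*
$$
\partial_j\psi_i\to-\mathcal I_{ij},\qquad
k^{-1}\eta(I-P)\eta^T\to\Lambda,\qquad
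m\,\phi_i\phi_j^T\to D_{ij}.
$$

*Proof. Step 1: smoothness.* For a small $k\times q$ matrix $\Delta$, put $\Xi_\Delta=\Xi-\Delta Z$. Let $B(T,\Delta)$ be the $q\times k$ matrix minimizing $\langle Z+B\Xi_\Delta,T^{-1}(Z+B\Xi_\Delta)\rangle$, and put
$$
U(T,\Delta)=B(T,\Delta)-B(I,\Delta).
$$
The normal equations are $\{T^{-1}(Z+B\Xi_\Delta)\}\Xi_\Delta^T/J=0$.

Suppose that $\|\Delta\|=o(1)$, $\|T^{-1}\|=O(1)$ and $\|T\|=O(K)$. Then the coefficient operator of these equations has an inverse of norm $O(K)$, and the coefficients have bounded derivatives in $(T,\Delta)$. So $B$ and its first two derivatives are $\tilde O(1)$.

Now take $\Delta=\Delta(\theta)=X_2X_1^{-1}$. The reference space is the row space of $\Xi_\Delta$. The outputs with $W^TX=I$ are exactly the matrices $X_1^{-1}(Z+B\Xi_\Delta)$.

Let $\hat T_\Delta$ be built by (2.2) from $X_1z=Z+B(I,\Delta)\Xi_\Delta$. Its first two derivatives are $\tilde O(1)$, and $\hat T_0=T_J+\tilde O(J^{-1/2})$ by Lemma 1. So it is positive definite throughout $\mathbb B_J$, where it equals $X_1\hat TX_1^T$. With $U=U(\hat T_\Delta,\Delta)$, we obtain
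$$
\eta(I-P)=X_1^{-1}U\Xi_\Delta,\qquad
\phi_i=X_1^T(\partial_i\Delta)^T(\Xi_\Delta\Xi_\Delta^T)^{-1}\Xi_\Delta,\qquad
\psi_i=\operatorname{tr}(U\,\partial_i\Delta).\tag{S.7}
$$

This proves the bound on second derivatives. It also shows that the three quantities in the lemma are $\tilde O(1)$-Lipschitz on $\mathbb B_J$. It suffices to find their limits at $\theta_0$. There we may evaluate $U$ and its derivatives at $(T_J,0)$, with error $\tilde O(J^{-1/2})$.

*Step 2: the Jacobian.* By the chain rule,
$$
\partial_j\psi_i=\operatorname{tr}(U\partial_{ij}\Delta)+\operatorname{tr}\{\partial_TU[\partial_j\hat T_\Delta]\Delta_i\}+\operatorname{tr}\{\partial_\Delta U[\Delta_j]\Delta_i\}.
$$
Replacing $\Xi$ by $O\Xi$, with $O$ orthogonal, replaces $U(T,0)$ by $U(T,0)O^T$. So each row of $U(T_J,0)$ has a uniform direction in $\mathbb R^k$, and the first term is $\tilde O(J^{-1/2})$.

The same argument applies to $\partial_TU[T']$ for any deterministic bounded $T'$. The operator $\partial_j\hat T_\Delta$ is a combination of $O(K)$ such operators with $\tilde O(1)$ coefficients. So the second term is also $\tilde O(J^{-1/2})$.

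For the third term, let $\Delta$ vanish below its top $s$ rows $\Delta'$. Let $T$ be $T_J$ or $I$, and put $R=R(T,\mathcal V'')$. The first $s$ columns $b$ of $B(T,\Delta)$ satisfy
$$
\big[R\{Z+b(\Xi'-\Delta'Z)\}\big](\Xi'-\Delta'Z)^T=0 .\tag{S.8}
$$
Put $\hat G=\operatorname{Tr}R/m$. Since $\Xi'$ is independent of $R$, Hanson–Wright gives
$$
\{R(b\Xi')\}\Xi'^T/m=\hat Gb+\tilde O(J^{-1/2})\|b\|
$$
for all $q\times s$ matrices $b$. At $\Delta=0$, it follows that
$$
\sqrt m\,b=-m^{-1/2}\hat G^{-1}(RZ)\Xi'^T+o_p(1)=O_p(1).\tag{S.9}
$$

Differentiating (S.8) at zero in the direction $\Delta_j$ now gives
$$
\dot b=\hat G^{-1}\{(RZ)Z^T/m\}\Delta_j'^T+o_p(1).
$$
By Lemma 3 this is $H\Delta_j'^T+o_p(1)$ for $T=T_J$. By Lemma 1 it is $\Gamma(0)\Delta_j'^T+o_p(1)$ for $T=I$. Hence the third term tends to $-\operatorname{tr}(\Lambda D_{ji})=-\mathcal I_{ij}$.

*Step 3: the Gram matrices.* For fixed $y\ne0$, the ratio $|y|^2/(y^T\Omega^{-1}y)$ is $\chi^2_{m+1}$. Polarization and (S.1) give $m\phi_i\phi_j^T\to D_{ij}$.

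Let $U=U(T_J,0)$, let $e_1$ be the first coordinate vector of $\mathbb R^k$, and let $\xi$ be the first row of $\Xi'$. By (S.9),
$$
\sqrt m\,Ue_1=m^{-1/2}(ZP''-H\zeta)\xi^T+o_p(1).
$$
The leading term is Gaussian given $\Xi''$. By Lemmas 1 and 3, its covariance tends to $\Gamma(0)-2H+HH^{-1}H=\Lambda$.

We compute this limit law in a second way. The matrix $\bar U=U\Omega^{1/2}$ depends only on $Q$, so it is independent of $\Omega$. Its law is invariant under right rotations. Also $m|\Omega^{-1/2}e_1|^2\to1$.

For fixed $v$, put $\sigma_J^2=v^T\bar U\bar U^Tv/k$. Then $\sqrt m\,v^TUe_1$ has the law of $\sigma_J\xi_0\{1+o_p(1)\}$, where $\xi_0$ is standard normal and independent of $\sigma_J$. Comparing characteristic functions,
$$
Ee^{-t^2\sigma_J^2/2}\to e^{-t^2v^T\Lambda v/2}\quad\text{for all }t .
$$
Thus $\sigma_J^2\to v^T\Lambda v$ in probability, and $U\Omega U^T/k\to\Lambda$. By (S.7), this is the remaining assertion. ∎

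*Proof of Theorem 2.* Lemma 2 gives the assertions on $H$ and $\mathcal I$.

In suitable bases, the rotated $\sqrt m\,\psi$ is a linear function of a block of $\sqrt k\,O$ of size at most $qd\times q$. The coefficients are determined by the two Gram matrices in Lemma 5. A block of fixed size converges in law to independent standard normal variables.

Hence, uniformly on $\mathbb B_J$ and in probability, $mV\to\mathcal I$, the rotation law of $\sqrt m\,\psi$ tends to $N(0,\mathcal I)$, and $s_{\alpha-\alpha/J}(\theta)\to\chi^2_{d,1-\alpha}$. At $\theta_0$ the rotation law is the conditional law. So $\sqrt m\,\psi(\theta_0)\to N(0,\mathcal I)$.

By Lemma 5, with probability tending to one, $\theta\mapsto\theta+\mathcal I^{-1}\psi(\theta)$ is a contraction of $\mathbb B_J$ into itself. Thus $\psi$ has a unique root $\theta^*$ there, and
$$
\theta^*-\theta_0=\mathcal I^{-1}\psi(\theta_0)+o_p(J^{-1/2}).
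$$
A Newton step from $\theta\in\mathbb B_J$ has error $\tilde O(1)|\theta-\theta^*|^2$. By Lemma 4, the iteration from any point of $\mathcal S$ stays in $\mathbb B_J$ and converges to $\theta^*$. Since $m/(J-n)\to1$, the limit law of $\hat\theta$ follows.

Finally, $\psi(\theta)=-\{\mathcal I+o_p(1)\}(\theta-\hat\theta)$ uniformly on $\mathbb B_J$. Therefore
$$
\mathrm{SC}(\theta)=\{1+o_p(1)\}\,m(\theta-\hat\theta)^T\mathcal I(\theta-\hat\theta)
$$
uniformly on $\mathbb B_J$. Since $\mathcal C\subset\mathcal S\subset\mathbb B_J$, the inclusion follows. ∎

### S.5 Proof of Theorem 3

The idea is to let the reference noise enter the informative channels with unknown coefficients. This hides the component of those channels in $\mathcal V''$, and what remains has information $\mathcal I$.

*Step 1: the models.* Write $\mu_s$ as a finite sum of terms $vv^*\delta_\omega+\bar v\bar v^*\delta_{-\omega}$, with $\omega\in[0,\pi]$. Move these frequencies by $O(1/J)$ to distinct Fourier frequencies in $(0,\pi)$. Let $A_0$ have $t$th column $\sum(ve^{it\omega}+\bar ve^{-it\omega})$.

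Let $A_1$ be centered Gaussian with covariance operator $T[F_J]$, where $F_J$ is the Fejér mean of $F$ of order $\lfloor J/2\rfloor$. At lags up to $K$, the sample autocovariances of $A_0+A_1$ have bias $O(K/J)$ and variance $O(1/J)$. So $A_0+A_1$ satisfies (A2).

From now on $Z=A_0+A_1+\mathcal E_1$. Its covariance operator is $T[F_J+N_J]$, and $F_J+N_J\to f$ uniformly.

For $h\in\mathbb R^d$, $b\in\mathbb R^{q\times s}$ and $B\in\mathbb R^{(q+s)\times(k-s)}$, put $\theta=\theta_0+h/\sqrt m$ and
$$
Y=\mathcal M\begin{pmatrix}Z\\\Xi'\\\Xi''\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}I_q&b/\sqrt m&B_1\\ \Delta'(\theta)&I_s&B_2\\ \Delta''(\theta)&0&I\end{pmatrix}.
$$
Here $B_1,B_2$ are the row blocks of $B$, and $\Delta',\Delta''$ are the row blocks of $\Delta(\theta)=X_2X_1^{-1}$.

The first block column of $\mathcal M$ is $X(\theta)X_1(\theta)^{-1}$. So this is model (2.1), with parameter $\theta$, time-courses $X_1^{-1}(A_0+A_1)$ and noise covariance $\mathcal M\operatorname{diag}(N_J,I_k)\mathcal M^T$. Let $\mathcal N_J$ consist of these models with $|h|,\|b\|\le r$ and $\|B\|\le2\tau$, for constants $r,\tau$ chosen below.

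Both $\mathcal M$ and $\mathcal M^{-1}$ are bounded, and $X_1=I+O(J^{-1/2})$. So $C$ changes by a bounded factor, which preserves (A3) and the inequality in (A4). The new $N_J$ is $X_1^{-1}N_JX_1^{-T}$, so the limits in (A2) are unchanged.

The last $k$ rows of $\mathcal M^{-1}$ form the new $X_\perp^T$. The last $k-s$ rows of $\partial_iX(\theta)$ are $O(J^{-1/2})$, so $X_\perp^T\partial_iX(\theta)=\Delta_i+O(J^{-1/2})$. Thus the $D_{ij}$ are unchanged. This proves (a).

*Step 2: removing curvature.* Put $\Delta_h=\sum_ih_i\Delta_i'$ and
$$
M=\begin{pmatrix}I_q&-b/\sqrt m\\-\Delta_h/\sqrt m&I_s\end{pmatrix}^{-1},\qquad
\bar{\mathcal M}=\begin{pmatrix}M&B\\0&I\end{pmatrix}.
$$
Then $\|\bar{\mathcal M}^{-1}\mathcal M-I\|_F=O(1/J)$. As an operator on $n\times J$ matrices, this difference has Hilbert–Schmidt norm $O(J^{-1/2})$.

The Gaussian array $(Z;\Xi)$ has a mean of norm $O(\sqrt J)$. Its covariance and inverse covariance are bounded. By the Gaussian formula for Kullback–Leibler divergence, replacing $\mathcal M$ by $\bar{\mathcal M}$ costs divergence $O(1/J)$, uniformly on $\mathcal N_J$.

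Up to $o(1)$ in total variation, the data are therefore $\Xi''$ and
$$
y=Mu+B\Xi'',\qquad u=(Z;\Xi').
$$

*Step 3: averaging over $B$.* Give $B$ independent $N(0,\tau^2/J)$ entries. Then $\Pr(\|B\|\le2\tau)\to1$. Note that $yP''=MuP''$ does not involve $B$.

Given $\Xi''$, Gaussian regression yields $u(I-P'')=\mathcal L(uP'')+e$. The linear map $\mathcal L$ has bounded norm. The term $e$ is independent of $uP''$ and satisfies $E\|e\|_F^2=O(J)$. Neither $\mathcal L$ nor the law of $e$ depends on $(h,b)$. We have
$$
y(I-P'')=M\{\mathcal L(M^{-1}yP'')+e\}+B\Xi'' .
$$

Compare this with $\mathcal L(yP'')+e+B\Xi''$, which can be simulated from $(yP'',\Xi'')$ without knowing $(h,b)$. Since $M=I+O(J^{-1/2})$, the two differ by a matrix with rows in $\mathcal V''$ and mean squared norm $O(1)$. This bound depends on $r$ but not on $\tau$.

Given $\Xi''$, the rows of $B\Xi''$ are independent Gaussian vectors. With probability tending to one, their covariance on $\mathcal V''$ is at least $\tau^2(1-\sqrt c)^2I/2$. Condition on $(yP'',e,\Xi'')$ and use the total variation bound for a Gaussian shift. The two joint laws are within $C_r/\tau+o(1)$, where $C_r$ does not depend on $\tau$.

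Up to this error, any estimator acts as a randomized estimator based on $(yP'',\Xi'')$.

*Step 4: the reduced experiment.* Put $R=R(T[F_J+N_J],\mathcal V'')$ and $\zeta=R(Z-A_0)$. Under $(h,b)=(0,0)$, the log likelihood ratio of $(h,b)$ based on $(yP'',\Xi'')$ is
$$
\frac{\langle\Xi',\,b^T\zeta+\Delta_hZP''\rangle}{\sqrt m}
-\frac{\langle b\Xi',R(b\Xi')\rangle+\|\Delta_hZP''\|_F^2}{2m}
+(m+s)\log\det\Big(I_q-\frac{b\Delta_h}m\Big).
$$

Given $\Xi''$, we have $E\zeta\zeta^T=\operatorname{Tr}R$ and $E\zeta Z^T=(m+s)I_q$. The entries of both products have variance $O(J)$. By Lemmas 1 and 3(a),
$$
\zeta\zeta^T/m\to H^{-1},\qquad \zeta Z^T/m\to I_q,\qquad ZP''Z^T/m\to\Gamma(0).
$$

The first term of the log likelihood ratio is linear in $(h,b)$ and Gaussian given $(Z,\Xi'')$. Its conditional variance tends to
$$
\sigma^2(h,b)=\operatorname{tr}(b^TH^{-1}b)+2\operatorname{tr}(b\Delta_h)+\operatorname{tr}\{\Delta_h\Gamma(0)\Delta_h^T\},
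$$
where $\Delta_h$ now denotes its limit. The remaining terms tend to $-\sigma^2(h,b)/2$. Thus the reduced experiment is locally asymptotically normal.

Completing the square gives
$$
\sigma^2(h,b)=\|H^{-1/2}(b+H\Delta_h^T)\|_F^2+h^T\mathcal Ih .
$$
So the information matrix is nonsingular, and the efficient information for $h$ is $\mathcal I$.

We apply the Hájek–Le Cam local asymptotic minimax theorem (Le Cam and Yang, 2000, Chapter 6). For such an experiment it states that
$$
\lim_{r\to\infty}\ \liminf_{J\to\infty}\ \inf_{\tilde h}\ \sup_{|h|,\|b\|\le r}E\,\ell(\tilde h-h)\ \ge\ E\,\ell(\xi),\qquad \xi\sim N(0,\mathcal I^{-1}),
$$
with randomized estimators allowed. Choose $r$ so that the inner lower limit is at least $E\ell(\xi)-\epsilon/2$. Then choose $\tau$ so that $C_r\sup\ell/\tau\le\epsilon/2$.

The maximal risk over $\mathcal N_J$ is at least the maximum over $(h,b)$ of the risk averaged over $B$, less $o(1)$. Steps 2 and 3 now give (b) with $\sqrt m$ in place of $\sqrt{J-n}$. Since $m/(J-n)\to1$, the local parameter $\sqrt{J-n}\,(\theta-\theta_0)$ has the same limit experiment, and the same argument gives (b) as stated. ∎
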